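# THE NON-NEGATIVE SYMMETRIC KERNELS THAT ARE ASYMPTOTICALLY OPTIMAL FOR SOME SQUARE INTEGRABLE DENSITY

Claude

*Autonomous unpublished manuscript*

## Summary

Consider kernels that are symmetric square integrable probability densities, each used with its best bandwidth. The asymptotically smallest mean integrated squared error (MISE) is attained by Epanechnikov's kernel when the density $f$ is smooth. Van Eeden [8] showed that it is attained by the double exponential kernel when $f$ is piecewise smooth with jumps. Assuming only that $f$ is a square integrable density on the line, we determine which $f$ have an optimal kernel and which kernels occur.

An optimal kernel exists if and only if $\int\min(1,h^4t^4)|\phi(t)|^2dt$, where $\phi$ is the characteristic function of $f$, is regularly varying as $h\to0$. If the index $\rho$ is zero, all bounded kernels with finite variance are optimal. Otherwise the optimal kernel is unique up to scale and depends only on $\rho\in(0,4]$. It is a Linnik density for $\rho<1$, double exponential for $\rho=1$, and unimodal with compact support for $\rho>1$.

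Along subsequences of sample sizes, the bounded kernels with finite variance that can be optimal, without all such kernels being optimal, are exactly those of the form $(C-\psi)_+$ with $\psi$ a real Lévy–Khinchin exponent. A single density realizes all of them.

*Key words and phrases:* Density estimation, optimal kernel, regular variation, Lévy–Khinchin exponent.

## 1. Introduction

Let $X_1,\dots,X_n$ be a sample from a square integrable density $f$ on the line, with characteristic function $\phi$. A *kernel* will always be a square integrable probability density $w$ that is symmetric about zero. The kernels $w_h(x)=h^{-1}w(x/h)$, $h>0$, are said to be of the same *type* as $w$. Write $\mathrm{MISE}_n(w_h)$ for the MISE of the estimator $n^{-1}\sum w_h(x-X_i)$, and put

$$M_n(w)=\inf_{h>0}\mathrm{MISE}_n(w_h).\tag{1.1}$$

Epanechnikov [5] found the kernel that makes (1.1) asymptotically smallest for smooth $f$. Van Eeden [8] studied piecewise smooth densities, for which the best bandwidth has order $n^{-\alpha_0}$ with $\alpha_0=1/5$, $1/4$ or $1/2$. She found that in this class $\alpha_0$ alone determines the best kernel, and that for $\alpha_0=1/2$ it is $\ell(x)=\frac12e^{-|x|}$. Swanepoel [7] solved the case $\alpha_0=1/4$, which she had left open; see also Cline and Hart [4] and van Es [9]. For kernels of arbitrary sign, Watson and Leadbetter [10] treated characteristic functions with power decay. Cline [3] treated those that behave like a Fourier series times a regularly varying function.

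These results begin with a hypothesis on $f$ and end with a kernel. Van Eeden's finding suggests the converse question. If nothing is assumed about $f$, which kernels can be optimal, and does one exponent still determine the kernel? To our knowledge this question has not been considered.

The answer follows the pattern of the classical theory of sums of independent variables (Feller [6], Chapter XVII), from which our formulation is borrowed. The optimal kernels correspond to the stable laws, and their domains of attraction are described by regular variation. For subsequences there are counterparts of Khinchin's theorem on partial attraction and of Doeblin's universal law.

The conditions, with examples, are stated in Section 2. Section 3 contains the results and Section 4 their proofs.

## 2. The conditions on the kernel and the density

Let $\mathcal W$ be the class of all kernels, two kernels being identified if they agree almost everywhere. Put $R(w)=\int w^2$ and $\hat w(t)=\int e^{itx}w(x)dx$. Let $\mathcal A$ be the class of kernels used in [8], namely those satisfying

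**Condition A.** The kernel is bounded and has finite variance.

A kernel $w\in\mathcal W$ is *optimal for $f$ along* a sequence $n_k\to\infty$ if

$$\limsup_{k\to\infty}M_{n_k}(w)/M_{n_k}(v)\le1\qquad\text{for every }v\in\mathcal A .$$

It is *optimal for $f$* if this holds along the sequence of all positive integers.

Let $q(t)=\min(1,t^4)$, let $\mu(dt)=\pi^{-1}|\phi(t)|^2dt$ on $(0,\infty)$, and put

$$V(h)=\int q(ht)\,\mu(dt),\qquad h>0.\tag{2.1}$$

This function is positive, continuous, non-decreasing and bounded by $R(f)$. Since $V(sh)\le s^4V(h)$ for $s\ge1$, the following condition can hold only with $0\le\rho\le4$.

**Condition $\mathrm C_\rho$.** For every $s>0$, $V(sh)/V(h)\to s^\rho$ as $h\to0$.

We shall use it in another form. Define probability measures $P_h$ on the compact interval $[0,\infty]$ by

$$\int\zeta\,dP_h=\frac1{V(h)}\int\zeta(ht)\,q(ht)\,\mu(dt).$$

Let $\Pi_0$ be the unit mass at $\infty$, let $\Pi_4$ be the unit mass at $0$, and let

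$$\Pi_\rho(dt)=\tfrac14\rho(4-\rho)\,q(t)\,t^{-1-\rho}dt,\qquad0<\rho<4.$$

Convergence of probability measures means weak convergence. Given a probability measure $P$ on $[0,\infty]$, we always write $\nu$ for the measure $P(dt)/q(t)$ on $(0,\infty)$.

LEMMA 2.1. *Condition $\mathrm C_\rho$ holds if and only if $P_h\to\Pi_\rho$ as $h\to0$.*

PROOF. The function $t\mapsto q(st)/q(t)$ extends continuously to $[0,\infty]$. Hence $P_{h_k}\to P$ implies

$$\frac{V(sh_k)}{V(h_k)}\to P\{0\}s^4+\int q(st)\,\nu(dt)+P\{\infty\}.\tag{2.2}$$

The limit is $s^\rho$ if $P=\Pi_\rho$. Its right derivative with respect to $s^4$ is $P\{0\}+\int_{(0,1/s)}t^4\nu(dt)$, so it determines $P$. The lemma follows by compactness. ∎

With $T(y)=\mu(y,\infty)$ one has $V(h)=h^4\int_0^{h^{-4}}T(z^{1/4})dz$. For $\rho<4$, Condition $\mathrm C_\rho$ therefore says that $T$ is regularly varying at infinity with index $-\rho$ ([1], Theorems 1.5.11 and 1.7.2). Here are some examples.

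1. If $\int t^4|\phi(t)|^2dt<\infty$, then $\mathrm C_4$ holds.

2. For a density in van Eeden's class with jumps $\delta_j$ at the points $a_j$, integration by parts gives $|\phi(t)|=t^{-1}|\sum\delta_je^{ita_j}+o(1)|$. Thus $T(y)\sim\sum\delta_j^2/(\pi y)$ and $\mathrm C_1$ holds. In the same way $\mathrm C_3$ holds if $f$ is continuous and $f'$ has jumps.

3. The gamma density with shape $\theta>1/2$ has $|\phi(t)|^2=(1+t^2)^{-\theta}$. It satisfies $\mathrm C_\rho$ with $\rho=\min(2\theta-1,4)$, so every $\rho\in(0,4]$ occurs.

4. Let $f_0(x)=(1-\cos x)/(\pi x^2)$, so that $\hat f_0(t)=(1-|t|)_+$. The density $f_0(x)\{1+\sum_{k\ge1}4^{-k}\cos4^kx\}$ has $V(h)\asymp h^2$, while $T$ is constant on each interval $[4^k+1,4^{k+1}-1]$. It satisfies none of the conditions $\mathrm C_\rho$.

## 3. The main results

For $w\in\mathcal W$ let $Q_4(w)=\frac14\{\int x^2w(x)dx\}^2$ and

$$Q_\rho(w)=\tfrac14\rho(4-\rho)\int_0^\infty\{1-\hat w(t)\}^2t^{-1-\rho}dt,\qquad0<\rho<4.$$

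The first theorem describes the kernels that will occur.

THEOREM 3.1. *For each $\rho\in(0,4]$ the minimum of $R(w)^\rho Q_\rho(w)$ over $\mathcal W$ is attained by exactly one type. Let $K_\rho$ be a kernel of this type. Different values of $\rho$ give different types, and up to scale:*

(a) *for $\rho\le1$, $K_\rho$ is the Linnik density with $\hat K_\rho(t)=1/(1+|t|^{1+\rho})$; thus $K_1=\ell$, and the variance is infinite for $\rho<1$;*

(b) *for $\rho>1$, $K_\rho$ is continuous and unimodal and has compact support;*

(c) *$K_4(x)=\frac34(1-x^2)_+$, and $K_3(x)$ is proportional to $\cosh z\sin z+\sinh z\cos z$, where $z=(\pi/2-|x|)_+$.*

The transforms in (a) are those of Watson and Leadbetter [10], and (c) concerns the cases treated in [5] and [7]. No novelty is claimed for these formulas. The principal result is that the list in Theorem 3.1 is complete.

THEOREM 3.2. *For a square integrable density $f$ the following are equivalent:*

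(i) *some kernel is optimal for $f$;*

(ii) *Condition $\mathrm C_\rho$ holds for some $\rho\in[0,4]$;*

(iii) *the sequence $M_n(\ell)$ is regularly varying.*

*If $\rho>0$, the optimal kernels are exactly those of the type of $K_\rho$. If $\rho=0$, every kernel in $\mathcal A$ is optimal.*

Apart from the degenerate case $\rho=0$, the double exponential is therefore the only optimal kernel, for any square integrable density, that has finite variance and unbounded support. For $0<\rho<1$ no kernel satisfying Condition A is optimal. The density of Example 4 has no optimal kernel at all.

Let $b_n$ be the solution of $nb_nV(b_n)=1$. Then $b_n\to0$, and under $\mathrm C_\rho$ this sequence is regularly varying with index $-1/(1+\rho)$ ([1], Theorem 1.5.12). The role of van Eeden's $\alpha_0$ is thus played by $1/(1+\rho)$.

THEOREM 3.3. *Let Condition $\mathrm C_\rho$ hold with $\rho>0$. Then, for $w\in\mathcal A$ and for $w=K_\rho$,*

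$$nb_nM_n(w)\to(1+\rho)\rho^{-\rho/(1+\rho)}\{R(w)^\rho Q_\rho(w)\}^{1/(1+\rho)}.\tag{3.1}$$

*Moreover*

$$M_n(K_\rho)\Big/\inf_{v\in\mathcal W}M_n(v)\to1.\tag{3.2}$$

Formula (3.1) is of the kind obtained in [3] and [8]. By (3.2), nothing is gained to first order by letting a non-negative kernel change shape with $n$. For kernels of arbitrary sign, Cline [3] showed that such a gain is possible.

Many more kernels occur along subsequences. An *exponent* is a function

$$\psi(x)=\sigma x^2+\int_{(0,\infty)}(1-\cos tx)\,\Lambda(dt),\tag{3.3}$$

where $\sigma\ge0$ and $\Lambda$ is a positive measure with $\int\min(1,t^2)\Lambda(dt)<\infty$.

THEOREM 3.4. (a) *Suppose that $w$ is optimal for a square integrable density along a sequence, and that some kernel in $\mathcal A$ is not. Then $w=(C-\psi)_+$ for a constant $C>0$ and an exponent $\psi$.*

(b) *There is a bounded continuous density $f$ with the following property. For every $w\in\mathcal A$ of the form $(C-\psi)_+$ there is a sequence $n_k\to\infty$ such that*

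$$\liminf_{k\to\infty}M_{n_k}(v)/M_{n_k}(w)>1$$

*for every $v\in\mathcal W$ that is not of the type of $w$.*

Part (b) covers every $w\in\mathcal A$ with $\hat w\ge0$, which is Cline's [2] condition for admissibility among kernels of arbitrary sign. Table 1 classifies the six kernels compared in [8], together with the biweight. The degenerate situations in which every kernel in $\mathcal A$ is optimal are not counted.

**Table 1.** Is there a square integrable density for which $w$ is optimal?

| $w$ | along all $n$ | along a subsequence |
|---|---|---|
| Epanechnikov | yes ($\rho=4$) | yes |
| double exponential | yes ($\rho=1$) | yes |
| triangular | no | yes |
| normal | no | yes |
| cosine | no | no |
| uniform | no | no |
| biweight | no | no |

## 4. Proofs of the results of Section 3

The letters $c,c'$ denote positive constants that may change from line to line. Put

$$\gamma_t(x)=\frac{1-\cos tx}{\min(1,t^2)}\quad(0<t<\infty),\qquad\gamma_0(x)=\frac{x^2}2 .$$

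This function is jointly continuous, and $0\le\gamma_t(x)\le2+x^2$. For $v\in\mathcal W$ let $g_v(t)=\int\gamma_t(x)v(x)dx$ for $t<\infty$, and let $g_v(\infty)=1$. Thus $g_v^2=(1-\hat v)^2/q$ on $(0,\infty)$. If $v\in\mathcal A$, then $g_v$ is finite, positive and continuous on $[0,\infty]$. Every kernel satisfies

$$1-\hat v(t)\ge c\min(1,t^2)\tag{4.1}$$

with $c$ depending on $v$.

For a probability measure $P$ on $[0,\infty]$ and $\lambda>0$ define

$$J(v)=J_{P,\lambda}(v)=\lambda R(v)+\int g_v^2\,dP,\qquad m=\inf_{\mathcal W}J,\qquad N=\int\frac{dP}q\in[1,\infty],$$

with the convention $0\cdot\infty=0$. The integrated squared bias is $B(v)=\int(1-\hat v)^2d\mu$, so that $B(v_h)=V(h)\int g_v^2dP_h$. Further,

$$\mathrm{MISE}_n(v_h)=\frac{R(v)}{nh}+B(v_h)-\frac{R(v_h*f)}n .$$

Since $R(v_h*f)\le R(f)$, we have, uniformly in $v\in\mathcal W$,

$$\frac{\mathrm{MISE}_n(v_h)}{V(h)}=J_{P_h,\lambda}(v)+O(\lambda h),\qquad\lambda=\frac1{nhV(h)}.\tag{4.2}$$

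The first two lemmas treat the minimization of $J$ and its relation to $M_n$.

LEMMA 4.1. (a) *One has $m=\inf_{\mathcal A}J<\infty$, and for all kernels $u,v$*

$$\lambda R(u-v)\le2\{J(u)+J(v)-2m\}.\tag{4.3}$$

*In particular $J$ has at most one minimizer.*

(b) *If $P\ne\Pi_0$, then $m<N$.*

(c) *For a kernel $u$ with $J(u)<\infty$, the function*

$$U(x)=\int_{[0,\infty)}g_u(t)\gamma_t(x)P(dt)=\tfrac12P\{0\}g_u(0)x^2+\int(1-\cos tx)\{1-\hat u(t)\}\nu(dt)$$

*is an exponent. The kernel $u$ minimizes $J$ if and only if $\lambda u=(C-U)_+$ for some $C>0$.*

PROOF. (a) Given $v$, let $v^{(k)}=c_k\min(v,k)1_{[-k,k]}\in\mathcal A$, where the normalizing constants $c_k$ decrease to $1$. Since $\gamma_t\ge0$, we have $J(v^{(k)})\le c_k^2J(v)$. This proves the first assertion. Inequality (4.3) follows from

$$m\le J\big(\tfrac12u+\tfrac12v\big)\le\tfrac12J(u)+\tfrac12J(v)-\tfrac14\lambda R(u-v).$$

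(b) We may assume $N<\infty$. Then $P\{0\}=0$, and $\nu$ is finite and non-zero. As $r\to\infty$,

$$J(\varepsilon\ell+(1-\varepsilon)\ell_r)\to\lambda\varepsilon^2R(\ell)+\int(1-\varepsilon\hat\ell)^2d\nu+P\{\infty\}=N-2\varepsilon\int\hat\ell\,d\nu+O(\varepsilon^2).$$

This is less than $N$ for small $\varepsilon>0$, because $\hat\ell>0$.

(c) Since $g_u\in L^2(P)\subset L^1(P)$, the function $U$ is an exponent. If $J(v)<\infty$ and $0\le\varepsilon\le1$, Tonelli's theorem gives

$$J(u+\varepsilon(v-u))=J(u)+2\varepsilon\int(\lambda u+U)(v-u)\,dx+\varepsilon^2D,$$

where $D\in[0,\infty)$ does not depend on $\varepsilon$. So $u$ is a minimizer if and only if, for all such $v$,

$$\int(\lambda u+U)v\ge C:=\int(\lambda u+U)u .$$

Taking $v$ uniform on bounded symmetric sets shows that this is equivalent to $\lambda u+U\ge C$ almost everywhere, with equality almost everywhere on $\{u>0\}$. That is the stated condition. ∎

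LEMMA 4.2. *Let $h_k\to0$, $P_{h_k}\to P$ and $n_kh_kV(h_k)\to1/\lambda\in(0,\infty)$.*

(a) *For $w\in\mathcal W$, $\liminf M_{n_k}(w)/V(h_k)$ is either at least $N$, or at least $J(w_s)$ for some $s\in(0,\infty)$.*

(b) *For $w\in\mathcal A$, $M_{n_k}(w)/V(h_k)\to\inf_sJ(w_s)$.*

(c) *If $P\neq\Pi_0$ and $w$ is optimal along $(n_k)$, then some $w_s$ minimizes $J$.*

PROOF. (a) Choose bandwidths $s_kh_k$ that attain $M_{n_k}(w)$ up to $o(V(h_k))$. Pass to a subsequence along which the lower limit is attained and $s_k\to s\in[0,\infty]$. If $s=0$, the limit is infinite by (4.2).

Otherwise consider $(s,t)\mapsto g_{w_s}(t)$ on $(0,\infty]\times[0,\infty]$, defined as $q(t)^{-1/2}$ for $s=\infty$. This function is lower semicontinuous. Indeed, it is continuous where $t>0$, by the Riemann–Lebesgue lemma. At $(s,0)$ with $s<\infty$, Fatou's lemma applies. At $(\infty,0)$ it tends to infinity, because (4.1) gives $g_{w_s}(t)\ge c\min(s^2,t^{-2})$ for $t\le1$.

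The portmanteau theorem now yields $\liminf\int g^2_{w_{s_k}}dP_{h_k}\ge\int g^2_{w_s}dP$. For $s=\infty$ the right side is $N$. Apply (4.2).

(b) By (4.2) and the continuity of $g_{w_s}$, the upper limit is at most $J(w_s)$ for each $s$. If $N<\infty$, then $J(w_s)\to N$ as $s\to\infty$. Hence $\inf_sJ(w_s)\le N$ in all cases, and (a) gives the lower bound.

(c) By optimality, (b) and Lemma 4.1, $\limsup M_{n_k}(w)/V(h_k)\le m<N$. By (a), $J(w_s)\le m$ for some $s$. ∎

The next lemma is the main step. Let $\mathcal X$ be the set of functions $\chi=\eta''''$ with $\eta$ real, even, infinitely differentiable and compactly supported. Then $\int\chi=\int x^2\chi=0$ and $|\hat\chi|\le cq$. For the exponent (3.3), Fubini's theorem gives

$$\int\psi\chi\,dx=-\int\hat\chi\,d\Lambda.\tag{4.4}$$

We have $\hat\chi(t)=t^4\hat\eta(t)$. Therefore a signed measure $\Lambda$ on $(0,\infty)$, for which the even extension of $t^4\Lambda(dt)$ is tempered, is determined by the integrals $\int\hat\chi\,d\Lambda$, $\chi\in\mathcal X$.

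Fix $\chi^0\in\mathcal X$ with $\hat\chi^0>0$ on $(0,\infty)$. For instance, take for $\eta$ the product of a normal density and the convolution square of an even bump function. For a kernel $w$ put

$$F_\chi(s)=\int w(x/s)\chi(x)dx,\qquad F=F_{\chi^0}.$$

LEMMA 4.3. *Let $P\ne\Pi_0$ and $w\in\mathcal W$. Suppose that for every $\lambda>0$ some $w_{s(\lambda)}$ minimizes $J_{P,\lambda}$. Then*

$$P=p\Pi_\rho+(1-p)\Pi_0\tag{4.5}$$

*for some $p\in(0,1]$ and $\rho\in(0,4]$. The number $\rho$ depends only on $w$: if $\rho=4$ then $F(s)=0$ for all large $s$, and if $\rho<4$ then $F(s)>0$ for all large $s$ and $F(2s)/F(s)\to2^{-\rho}$.*

PROOF. Let $u,u'$ be the minimizers for $\lambda,\lambda'$, and let $r=\max(\lambda/\lambda',\lambda'/\lambda)$. Then

$$J_{P,\lambda}(u')\le rJ_{P,\lambda'}(u')\le rJ_{P,\lambda'}(u)\le r^2J_{P,\lambda}(u).$$

By (4.3) the minimizer is continuous in $\lambda$ as an element of $L^2$. Hence $s(\lambda)=R(w)/R(u)$ is continuous. For each $v\in\mathcal A$ we have $R(u)\le J_{P,\lambda}(v)/\lambda\to R(v)$ as $\lambda\to\infty$, and $R(v)$ can be arbitrarily small. Hence $s(\lambda)\to\infty$.

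Every large $s$ is therefore of the form $s(\lambda)$. Choose such a $\lambda$ and put $\kappa(s)=\lambda/s$. By Lemma 4.1(c), $w$ may be taken continuous, and it is positive on some interval $[-x_0,x_0]$. For $|x|\le sx_0$ the same lemma gives

$$\kappa(s)\{w(0)-w(x/s)\}=\tfrac12P\{0\}g_w(0)s^2x^2+\int(1-\cos tx)\{1-\hat w(st)\}\nu(dt).\tag{4.6}$$

For large $s$ the support of a given $\chi\in\mathcal X$ lies in this range. Integrate (4.6) against $\chi$. By (4.4) and dominated convergence,

$$\kappa(s)F_\chi(s)=\int\hat\chi(t)\{1-\hat w(st)\}\nu(dt)\to L(\chi):=\int\hat\chi\,d\nu\qquad(s\to\infty).\tag{4.7}$$

Suppose first that $P\{0\}>0$. Then $g_w(0)<\infty$, so $1-\hat w(t)\le c\min(1,t^2)$. Put $x=sy$ in (4.6), with $|y|\le x_0$, and divide by $s^4$. The integrand is then at most $c\min(s^{-4},t^4)$, so the integral tends to zero. It follows that

$$s^{-4}\kappa(s)\{w(0)-w(y)\}\to\tfrac12P\{0\}g_w(0)y^2.$$

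Thus $w(0)-w(y)$ is proportional to $y^2$ on $[-x_0,x_0]$, and $F(s)=0$ for large $s$. By (4.7), $L(\chi^0)=0$ and so $\nu=0$. This is (4.5) with $\rho=4$.

Suppose next that $P\{0\}=0$, so that $\nu\ne0$. For $a>0$ let $\chi_a(x)=a^{-1}\chi(x/a)$. Then $F_{\chi_a}(as)=F_\chi(s)$, and (4.7) gives

$$\kappa(as)F_\chi(s)\to L(\chi_a).\tag{4.8}$$

Comparing (4.7) and (4.8) for $\chi=\chi^0$, we find that $\kappa(as)/\kappa(s)\to L(\chi^0_a)/L(\chi^0)$. This limit is positive, continuous and multiplicative in $a$, so it equals $a^\rho$ for some real $\rho$. The same comparison for general $\chi$ now gives

$$\int\hat\chi(at)\,\nu(dt)=a^\rho\int\hat\chi(t)\,\nu(dt),\qquad\chi\in\mathcal X .$$

Hence the image of $\nu$ under $t\mapsto at$ is $a^\rho\nu$, and so $\nu(y,\infty)=y^{-\rho}\nu(1,\infty)$ for all $y>0$. Since $0<\int q\,d\nu<\infty$, we must have $0<\rho<4$, and (4.5) follows. The assertion about $F$ follows from (4.7). ∎

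The following lemma excludes densities that move back and forth between the indices $\rho$ and $0$.

LEMMA 4.4. *Fix $\rho\in(0,4]$. If every limit point of $P_h$ as $h\to0$ has the form (4.5) with $0\le p\le1$, then $P_h\to\Pi_\rho$ or $P_h\to\Pi_0$.*

PROOF. The function $G(h)=\{V(2h)/V(h)-1\}/(2^\rho-1)$ is continuous. Suppose that $h_k\to0$ and that $P_{h_k}$ tends to (4.5). By (2.2) and the monotonicity of $V$, we have $V(sh_k)/V(h_k)\to ps^\rho+1-p$ locally uniformly in $s>0$. Consequently

$$G(sh_k)\to\frac{ps^\rho}{ps^\rho+1-p}\quad\text{locally uniformly,}\tag{4.9}$$

and in particular $G(h_k)\to p$. By compactness, all limit points of $G$ at $0$ lie in $[0,1]$. For the same reason, $h_k\to0$ and $G(h_k)\to p$ together imply (4.9) and the convergence of $P_{h_k}$ to (4.5).

Fix $p\in(0,1)$ and suppose that $Z=\{h:G(h)=p\}$ accumulates at $0$. By (4.9), for all sufficiently small $h\in Z$ we have $G(2h)>p$, and $G<p$ on $[h/4,h/2]$. Take such an $h$, and let $h'$ be the largest point of $Z$ below $h/4$. By continuity $G<p$ on $(h',h/2]$. This interval contains $2h'$, which contradicts $G(2h')>p$.

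Thus $G$ eventually avoids each level in $(0,1)$, and so it converges as $h\to0$. By (4.9) with $s=2$, its limit is $0$ or $1$. ∎

The last two lemmas deal with kernels that depend on $n$.

LEMMA 4.5. *Under Condition $\mathrm C_\rho$ with $\rho>0$ there are $r_0,c>0$ such that, for all $v\in\mathcal W$ and $0<r\le r_0$,*

$$\int_{|x|\ge r}v(x)dx\le c\{B(v)/V(r)\}^{1/2}.$$

PROOF. We have $\Pi_\rho[0,1)=\rho/4$. Choose $r_0$ so that $P_r[0,1)\ge\rho/8$ and $V(2r)\ge2^{\rho/2}V(r)$ for $r\le r_0$. For $t<1$ and $1\le|x|\le2$ one has $\gamma_t(x)\ge1/3$. Hence

$$\frac{B(v)}{V(r)}=\int g^2_{v_{1/r}}dP_r\ge\frac\rho{72}\Big(\int_{r\le|x|\le2r}v\Big)^2 .$$

Apply this with $r$ replaced by each $2^jr\le r_0$, $j\ge0$, and sum the resulting geometric series. This gives the required bound for the mass of $\{r\le|x|\le r_0\}$.

For the remaining mass choose $t_0>0$ with $|\phi|\ge1/2$ on $[0,t_0]$. By Schwarz's inequality,

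$$\int_{|x|\ge r_0}v\le c\int\Big(1-\frac{\sin t_0x}{t_0x}\Big)v(x)dx=\frac c{t_0}\int_0^{t_0}(1-\hat v)\,dt\le c'B(v)^{1/2}.$$

Since $V$ is bounded, the lemma follows. ∎

LEMMA 4.6. *Under Condition $\mathrm C_\rho$ with $\rho>0$, the functional $J=J_{\Pi_\rho,1}$ has a minimizer, and $m_n:=nb_n\inf_{\mathcal W}M_n\to m$.*

PROOF. Lemmas 4.1(a) and 4.2(b) give $\limsup m_n\le m$. By (4.2) there are kernels $v^{(n)}$ with

$$R(v^{(n)})+\int g_{v^{(n)}}^2dP_{b_n}=m_n+o(1).$$

They are bounded in $L^2$, and $B(v^{(n)}_{b_n})=O(V(b_n))$. Lemma 4.5 with $r=ab_n$ gives $\limsup_n\int_{|x|\ge a}v^{(n)}\le ca^{-\rho/2}$, so the sequence is tight.

Take a subsequence along which $m_n$ tends to its lower limit and $v^{(n)}$ converges both in distribution and weakly in $L^2$. The common limit $u$ is a kernel, and $R(u)\le\liminf R(v^{(n)})$. The function $\gamma_t(x)\gamma_t(y)$, set equal to $0$ for $t=\infty$, is non-negative and lower semicontinuous in $(t,x,y)$. Integrate it against $P_{b_n}(dt)\,v^{(n)}(x)dx\,v^{(n)}(y)dy$. Since $\Pi_\rho\{\infty\}=0$, the portmanteau theorem gives

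$$\int g_u^2d\Pi_\rho\le\liminf\int g^2_{v^{(n)}}dP_{b_n}.$$

Hence $m\le J(u)\le\liminf m_n$. ∎

PROOF OF THEOREM 3.1. We have $J_{\Pi_\rho,\lambda}(w_s)=\lambda R(w)/s+s^\rho Q_\rho(w)$. Therefore

$$\min_sJ_{\Pi_\rho,\lambda}(w_s)=(1+\rho)\rho^{-\rho/(1+\rho)}\{\lambda^\rho R(w)^\rho Q_\rho(w)\}^{1/(1+\rho)}.\tag{4.10}$$

So, for any $\lambda$, a kernel $w$ minimizes $R^\rho Q_\rho$ if and only if some $w_s$ minimizes $J_{\Pi_\rho,\lambda}$. Existence follows from Lemma 4.6 applied to a gamma density, and uniqueness from Lemma 4.1(a). Lemma 4.3 applies with $P=\Pi_\rho$ and $w=K_\rho$, and shows that the type determines $\rho$. Let $u$ be the minimizer for $\lambda=1$.

(a) By Plancherel's theorem,

$$J(v)=\int_0^\infty\{\pi^{-1}\hat v^2+c(1-\hat v)^2t^{-1-\rho}\}dt .$$

The integrand is smallest when $\hat v(t)=1/(1+c't^{1+\rho})$. For $\rho\le1$ this is the transform of a kernel. Indeed it is integrable, and it equals the mixture $\int_0^\infty e^{-y}\exp(-c'y|t|^{1+\rho})dy$ of stable characteristic functions. For $\rho<1$ the variance is infinite, since $\{1-\hat v(t)\}/t^2\to\infty$ as $t\to0$.

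(b) By Lemma 4.1(c), $u=(C-U)_+$ is continuous. For $\rho=4$, $U$ is a multiple of $x^2$, which gives $K_4$. For $1<\rho<4$ we have $U(x)=c\int_0^\infty H(x,y)u(y)dy$, where

$$H(x,y)=\int_0^\infty(1-\cos tx)(1-\cos ty)\,t^{-1-\rho}dt .$$

For $x,y>0$ and $\rho\ne2$,

$$H(x,y)=\frac{\pi}{2\Gamma(1+\rho)\sin(\pi\rho/2)}\Big\{x^\rho+y^\rho-\tfrac12(x+y)^\rho-\tfrac12|x-y|^\rho\Big\}.\tag{4.11}$$

For $0<\rho<2$ this follows by expanding the product and using the standard value of $\int_0^\infty(1-\cos t)t^{-1-\rho}dt$. It extends to $2<\rho<4$ by analytic continuation.

Let $1<\rho<2$. For $x\ge y$, $\partial H/\partial x\ge0$ by the concavity of $z^{\rho-1}$. For $x<y$ the same conclusion follows from

$$(y+x)^{\rho-1}-(y-x)^{\rho-1}\le(2x)^{\rho-1}\le2x^{\rho-1}.$$

For $2<\rho<4$ these inequalities are reversed, and so is the sign of the sine. The case $\rho=2$ follows by continuity. Thus $U$ is non-decreasing on $[0,\infty)$, and $u$ is unimodal.

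If the support of $u$ were unbounded, we would have $u=C-U$ everywhere. Then (4.4) and Parseval's formula would give

$$\pi^{-1}\int_0^\infty\hat\chi\hat u\,dt=c\int_0^\infty\hat\chi(1-\hat u)t^{-1-\rho}dt,\qquad\chi\in\mathcal X .$$

Hence $1-\hat u(t)=c't^{1+\rho}\hat u(t)=o(t^2)$ as $t\to0$, contrary to (4.1).

(c) It remains to identify $K_3$. Now let $u$ be the proposed kernel. On $[0,\pi/2]$ it satisfies $u''''=-4u$ and $u'(0)=0$, and $u,u'',u'''$ vanish at $\pi/2$. Thus $u''(x)=-4\int_x^\infty(y-x)u(y)dy$ on that interval.

For $\rho=3$, (4.11) gives $\partial^2H/\partial x^2=\frac\pi2(y-x)_+$. Since $U(0)=U'(0)=0$, it follows that $U=\lambda\{u(0)-u\}$ on $[0,\pi/2]$ for some $\lambda>0$. As $U$ is non-decreasing on $[0,\infty)$, we get $\lambda u=(\lambda u(0)-U)_+$ everywhere. Lemma 4.1(c) completes the proof. ∎

PROOF OF THEOREM 3.3. For $w\in\mathcal A$, (3.1) follows from Lemma 4.2(b) and (4.10). This covers $K_\rho$ for $\rho\ge1$.

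Let $\rho<1$ and let $u$ minimize $J_{\Pi_\rho,1}$, so that $1-\hat u(t)\le ct$ for $t>0$. The function $V$ is bounded, and $V(2r)\le2V(r)$ for small $r$. Hence $V(2^jh)\le c2^jV(h)$ for all $j\ge0$ and all small $h$, and

$$\int_{(2^{-j-1},2^{-j}]}g_u^2\,dP_h\le c4^{-j}\,\frac{V(2^{j+1}h)}{V(h)}\le c'2^{-j}.$$

Away from $0$, $g_u$ is bounded and continuous. Therefore $\int g_u^2dP_h\to\int g_u^2d\Pi_\rho$, and (4.2) gives $\limsup nb_nM_n(u)\le m$. The matching lower bound comes from Lemma 4.6.

So $nb_nM_n(K_\rho)\to m$ for every $\rho>0$. This is (3.1) for $K_\rho$, and together with Lemma 4.6 it gives (3.2). ∎

PROOF OF THEOREM 3.2. *(i) implies (ii).* Let $w$ be optimal, and suppose that $h_k\to0$ and $P_{h_k}\to P\ne\Pi_0$. For each $\lambda>0$ apply Lemma 4.2(c) with

$$n_k=\lceil1/\{\lambda h_kV(h_k)\}\rceil.\tag{4.12}$$

This verifies the hypothesis of Lemma 4.3. Every limit point of $P_h$ other than $\Pi_0$ thus has the form (4.5), with one and the same $\rho$. Lemmas 4.4 and 2.1 give (ii).

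*(ii) implies (i), (iii) and the last two assertions.* If $\rho>0$, then $K_\rho$ is optimal by (3.2), and no other type is optimal by Lemma 4.2(c). If $\rho=0$, Lemma 4.2(b) gives

$$nb_nM_n(v)\to\inf_s\{R(v)/s+1\}=1\qquad\text{for all }v\in\mathcal A .$$

In both cases $M_n(\ell)\sim c/(nb_n)$, which is regularly varying.

*(iii) implies (ii).* Let the index of $M_n(\ell)$ be $-\tau$, and suppose that $h_k\to0$ and $P_{h_k}\to P$. Put

$$\beta(s)=\int g_{\ell_s}^2dP=P\{\infty\}+\int_{[0,\infty)}\frac{\max(1,t^4)}{(s^{-2}+t^2)^2}P(dt),\qquad j(\lambda)=\inf_s\Big\{\frac\lambda{4s}+\beta(s)\Big\}.$$

Lemma 4.2(b), applied with (4.12), shows that $j(\lambda)=j(1)\lambda^\tau$. Both $\beta$ and $j$ are positive and non-decreasing, with limits $P\{\infty\}$ at $0$ and $N$ at $\infty$. Since $\beta(s)=O(s^4)$ as $s\to\infty$, we have $0\le\tau\le4/5$.

If $\tau=0$, then $P\{\infty\}=N\ge1$, so $P=\Pi_0$.

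If $\tau>0$, then $P\{\infty\}=0$ and $N=\infty$. The infimum defining $j(\lambda)$ is then attained at some $s$. The line $\lambda'\mapsto\lambda'/(4s)+\beta(s)$ touches $j$ from above at $\lambda$, so

$$1/(4s)=j'(\lambda),\qquad\beta(s)=(1-\tau)j(\lambda).$$

As $\lambda$ varies, this gives $\beta(s)=cs^\rho$ for all $s>0$, where $\rho=\tau/(1-\tau)\le4$. The measure $\Pi_\rho$ also produces a multiple of $s^\rho$. By the uniqueness theorem for Stieltjes transforms, $P$ is a multiple of $\Pi_\rho$ and hence equal to it.

In either case the limit point $P$ is determined by $\tau$, and Lemma 2.1 gives (ii). ∎

PROOF OF THEOREM 3.4. (a) Pass to a subsequence along which $M_{n_k}(v)/M_{n_k}(v')$ has a limit greater than $1$ for some $v,v'\in\mathcal A$, and along which $P_{b_{n_k}}\to P$. Then $P\ne\Pi_0$, since otherwise this ratio would tend to $1$ by Lemma 4.2(b). Lemmas 4.2(c) and 4.1(c) show that some $w_s$ has the form $(C-\psi)_+$. This form is preserved by a change of scale.

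(b) We first construct $f$ so that every probability measure on $[0,\infty]$ is a limit point of $P_h$. Take a sequence $P^{(k)}$ that has every such measure as a limit point, where $P^{(k)}$ gives masses $p_{kj}$ to finitely many distinct points $t_{kj}\in(0,\infty)$. Put

$$a_{kj}=\{p_{kj}/q(t_{kj})\}^{1/2},\qquad A_k=\sum_ja_{kj}\ge1,\qquad\varepsilon_0=1,\qquad\varepsilon_k=2^{-k}\varepsilon_{k-1}/A_k .$$

Choose $h_k\downarrow0$ successively, so small that the frequencies $\omega_{kj}=t_{kj}/h_k$ have three properties:

1. They are at distance more than $2$ from each other and from $0$.
2. $|q(h_kt)/q(t_{kj})-1|\le1/k$ whenever $|t-\omega_{kj}|\le1$.
3. $h_k^4(1+\omega)^4\le\varepsilon_k^2/k$ for $\omega=0$ and for every $\omega=\omega_{ij}$ with $i<k$.

With $f_0$ as in Example 4, let

$$f(x)=f_0(x)\Big\{1+\sum_{k\ge1}\varepsilon_k\sum_ja_{kj}\cos\omega_{kj}x\Big\}.$$

Since $\sum\varepsilon_kA_k\le1$ and $\hat f_0(\omega_{kj})=0$, this is a bounded continuous density. Its measure $\mu$ consists of a part on $(0,1)$ and, for each pair $(k,j)$, a mass $\varepsilon_k^2a_{kj}^2/(6\pi)$ within distance $1$ of $\omega_{kj}$.

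Consider the measure $V(h_k)P_{h_k}$. The part of $\mu$ on $(0,1)$ and the terms with $i<k$ contribute total mass at most $R(f)\varepsilon_k^2/k$. The terms with $i>k$ contribute at most $\sum_{i>k}\varepsilon_i^2A_i^2\le4^{-k}\varepsilon_k^2$. The term $(k,j)$ contributes $\{1+O(1/k)\}\varepsilon_k^2p_{kj}/(6\pi)$, within distance $h_k$ of $t_{kj}$. Hence

$$\int\zeta\,dP_{h_k}-\int\zeta\,dP^{(k)}\to0$$

for every continuous $\zeta$ on $[0,\infty]$, as required.

Now let $w=(C-\psi)_+\in\mathcal A$, with $\psi$ as in (3.3). Since $w$ is integrable, $\psi\not\equiv0$. Define

$$P\{0\}=\frac{2\lambda\sigma}{g_w(0)},\qquad P(dt)=\frac{\lambda\min(1,t^2)}{g_w(t)}\Lambda(dt)\ \text{ on }(0,\infty),\qquad P\{\infty\}=0,$$

with $\lambda>0$ chosen to make the total mass one. This is possible because $g_w$ is bounded away from $0$ and $\infty$. For $u=w$ the function $U$ of Lemma 4.1(c) is $\lambda\psi$. So $w$ is the unique minimizer of $J_{P,\lambda}$.

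Take a subsequence along which $P_{h_k}\to P$, and define $n_k$ by (4.12). By Lemma 4.2, $M_{n_k}(w)/V(h_k)\to m$. For $v$ of another type, $\liminf M_{n_k}(v)/V(h_k)$ is at least $N$ or at least some $J(v_s)$. Both exceed $m$, by Lemma 4.1. ∎

VERIFICATION OF TABLE 1. The first two rows follow from Theorems 3.1 and 3.2 and Example 3.

The triangular and normal kernels have the form $(C-\psi)_+$ with $\sigma=0$. The measures are $\Lambda(dt)=2\pi^{-1}t^{-2}dt$ and $\Lambda(dt)=\pi^{-1}e^{-t^2/2}dt$ respectively. By Theorem 3.1 the normal kernel is not a $K_\rho$. For the triangular kernel, (4.4) gives $F(s)=c/s$ for large $s$. If it were a $K_\rho$, Lemma 4.3 would force $\rho=1$, whereas $K_1=\ell$.

The uniform kernel has no continuous version, so it is not of the form $(C-\psi)_+$. Finally, suppose that $w=(C-\psi)_+$ is infinitely differentiable near $0$. As for characteristic functions, the moments of $\Lambda$ are then given by

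$$2\sigma+\int t^2d\Lambda=-w''(0),\qquad\int t^{2j}d\Lambda=(-1)^jw^{(2j)}(0)\quad(j\ge2).$$

For the biweight $\frac{15}{16}(1-x^2)_+^2$, the case $j=3$ gives $\Lambda=0$, which contradicts the case $j=2$. For the kernel $\frac12\cos x$, $|x|\le\pi/2$, we get $\int t^4(t^2-1)^2d\Lambda=0$. Then $\Lambda$ is the mass $\frac12$ at $t=1$ and $\sigma=0$. This makes $w$ periodic, which is impossible. ∎
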